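# Fresh Samples Can Be Exponentially Worse for Classifier Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a classifier chain is trained on its own predictions, the augmented observations become interdependent. We ask whether the chain benefits from removing this dependence by giving each link a fresh sample, and show that it can become exponentially worse. For every graph of links, we determine the worst-case error of both schemes on noiseless data, up to absolute constants. Sharing one sample multiplies the usual VC rate by the number of ancestors of a link. Fresh samples multiply it by another explicit coefficient, which at link $k$ is $k^2$ for a Markov chain and of order $2^k$ for the full chain. The exponential loss already occurs for linear classifiers with a single real input. It survives every tie-breaking rule, every allocation of data among the links, and the use of cross-validated predictions.

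## 1 Introduction

A classifier chain (CC) predicts $K$ binary labels in sequence, each link taking earlier predictions as extra features [2, 3]. In the variant called nested stacking [4], these predictions also serve as features during training. Moura, Amini, Louhichi and Clausel [1] observed that the resulting training examples are interdependent, since each has passed through links fitted to all of them. Their Rademacher bounds pay for this with additive dependency coefficients.

There is an obvious way to remove the difficulty. If each link receives its own sample, its examples are i.i.d. from exactly the distribution it will face at test time. Out-of-fold predictions are the usual practical substitute [4, 5, 6]. We ask whether the chain is any better for it.

To our knowledge, the sample complexities of these schemes have not been compared. Senge et al. [4] discuss within-sample and out-of-sample features and study error propagation experimentally. Forward training [7] fits each stage on fresh outputs of the earlier ones in order to limit error propagation, but relies on an expert who relabels the states reached. Training on one's own outputs can be inconsistent for random targets [8], and training on true prefixes amplifies misspecification [9]. Both effects persist with infinite data, whereas in our lower bounds infinite data would give zero error. Data reuse has also been analysed for iterated empirical risk minimization (ERM) in asymptotic models [10], and it can speed up gradient descent [11].

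**Contributions.** We attach two coefficients $n_k$ and $\alpha_k$ to each link of a chain. For classes of VC dimension $d$ and noiseless data, the worst-case error of link $k$ is of order

$$n_k\,\frac{d\log(m/d)}{m}\ \ \text{with one shared sample},\qquad \alpha_k\,\frac{d\log(m/d)}{m}\ \ \text{with } m \text{ fresh examples per link}$$

(Theorem 2). We then show that chains of halfspaces over $\mathbb R$ need $\Omega(2^K)$ fresh or cross-validated examples, while polynomially many shared examples suffice (Theorem 3).

The upper bound for a shared sample is a standard counting argument [12, 13], and the matching lower bound adapts the coupon-collector construction for proper learners (see [14]). The new results are those for fresh and out-of-fold training.

**Organization.** Section 2 defines the schemes and the coefficients and gives the upper bounds. Section 3 proves the lower bounds, and Section 4 concludes.

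## 2 Framework and Definitions

Write $[n]=\{1,\dots,n\}$. Examples $(X,(Y^{(k)})_{k\in[K]})$ are drawn from a distribution on $\mathcal X\times\{-1,+1\}^K$. Link $k$ has a set of parents $\mathrm{pa}(k)\subseteq[k-1]$ and a class $\mathcal F_k$ of binary classifiers on $\mathcal X\times\{-1,+1\}^{\mathrm{pa}(k)}$. The *full chain* has $\mathrm{pa}(k)=[k-1]$. We assume the usual measurability conditions.

### 2.1 Training schemes and Learning Objective

Trained classifiers $\hat f_k\in\mathcal F_k$ define predictions and generalization errors

$$h_k(x)=\hat f_k\big(x,(h_j(x))_{j\in \mathrm{pa}(k)}\big),\qquad \mathcal L_k=\mathbb P_{(X,Y)}\big(h_k(X)\ne Y^{(k)}\big).$$

The distribution is *realizable* if there are $f_k^*\in\mathcal F_k$ with $Y^{(k)}=f^*_k(X,Y^{\mathrm{pa}(k)})$ almost surely for all $k$.

An *ERM rule* maps the training set of each link $k$, made of augmented inputs and $k$-th labels, to a minimizer of the empirical 0/1 error in $\mathcal F_k$. It may break ties in any way that depends on this training set and on private randomness.

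> **Training schemes.** For $k=1,\dots,K$, obtain $\hat f_k$ by applying the rule to the following data.
>
> **Shared** (the algorithm of [1]). One sample of size $m$, common to all links, augmented by $(h_j(x))_{j\in\mathrm{pa}(k)}$.
>
> **Fresh.** A new independent sample of size $m_k$, augmented in the same way. Unless stated otherwise, $m_k=m$.
>
> **Out-of-fold.** One sample of size $m$, split into $V$ equal folds. The $j$-th extra feature of an example is the prediction of a copy of link $j$ trained on the augmented examples of the other folds. The classifier $\hat f_k$ is trained on all folds.

### 2.2 Amplification measures

**Definition 1.** Let $\mathrm{An}(k)$ consist of $k$ and its ancestors. We set

$$n_k=|\mathrm{An}(k)|,\qquad \sqrt{\alpha_k}=1+\Big(\sum_{j\in\mathrm{pa}(k)}\alpha_j\Big)^{1/2}.$$

Let $\pi_{jk}$ count the directed paths from $j$ to $k$, with $\pi_{kk}=1$. Induction, using the Euclidean triangle inequality for the last bound, gives

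$$n_k\le\sum_j\pi_{jk}\le\alpha_k\le\Big(\sum_j\sqrt{\pi_{jk}}\Big)^2 .$$

In particular, the full chain has $n_k=k$ and $2^{k-1}\le\alpha_k\le3\cdot2^k$.

**The Markovian case.** If each link reads only its predecessor, then $\alpha_k=k^2$. If it reads its two predecessors, the $\pi_{jk}$ are Fibonacci numbers and $\alpha_k$ is of order $((1+\sqrt5)/2)^k$. In both cases $n_k=k$.

The following proposition does not require realizability. Fix any $f_k^*\in\mathcal F_k$ and put

$$\eta_k=\mathbb P\big(f^*_k(X,Y^{\mathrm{pa}(k)})\neq Y^{(k)}\big),\qquad b_k=\eta_k+\sum_{j\in\mathrm{pa}(k)}b_j .$$

In the realizable case we can take $b_k=0$.

**Proposition 1.** *Suppose that all classes have VC dimension at most $d$, where $1\le d\le m$, and let $\varepsilon=\frac4m\big(d\log\frac{2em}d+3\big)$. For every ERM rule,*

$$\sqrt{\mathbb E\mathcal L_k}\le\sqrt{b_k}+\sqrt{n_k\varepsilon}\quad\text{(shared)},\qquad \sqrt{\mathbb E\mathcal L_k}\le\sqrt{b_k}+\sqrt{\alpha_k\varepsilon}\quad\text{(fresh)}.$$

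We use the relative deviation inequality of Vapnik and Chervonenkis.

**Theorem 1** (see [15]). *Let $\mathcal E$ be a family of events with growth function $\Pi$, and let $P_m$ be the empirical measure of $m$ independent draws from $P$. For $\tau>0$,*

$$\mathbb P\Big(\exists E\in\mathcal E:\ P(E)-P_m(E)>\tau\sqrt{P(E)}\Big)\le4\Pi(2m)e^{-m\tau^2/4}.$$

**Proof of Proposition 1.** Let $D=\sup_E(\sqrt{P(E)}-\sqrt{P_m(E)})_+$. The event $D>\tau$ implies the event in Theorem 1. Integrating the tail gives

$$\mathbb ED^2\le\tfrac4m\big(\log\Pi(2m)+3\big).\tag{1}$$

Let $\hat{\mathcal L}_k$ be the training error of $\hat f_k$. It is at most that of $f_k^*$, which can err on an augmented example only if it errs on the true parent labels or some parent prediction is wrong.

With a shared sample, this gives $\mathbb E\hat{\mathcal L}_k\le\eta_k+\sum_{j\in\mathrm{pa}(k)}\mathbb E\hat{\mathcal L}_j$, so $\mathbb E\hat{\mathcal L}_k\le b_k$. By Sauer's lemma applied link by link, the possible functions $h_k$ have at most $(2em/d)^{dn_k}$ restrictions to $2m$ points. For their error events, (1) yields $\mathbb ED^2\le n_k\varepsilon$. Since $\sqrt{\mathcal L_k}\le\hat{\mathcal L}_k^{1/2}+D$, Minkowski's inequality proves the first bound.

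With fresh samples, the parents are evaluated on new data, so $\mathbb E\hat{\mathcal L}_k\le\eta_k+\sum_{j\in\mathrm{pa}(k)}\mathbb E\mathcal L_j$. Applying (1) to $\mathcal F_k$, conditionally on the earlier links, gives

$$\sqrt{\mathbb E\mathcal L_k}\le\Big(\eta_k+\sum_{j\in\mathrm{pa}(k)}\mathbb E\mathcal L_j\Big)^{1/2}+\sqrt\varepsilon .$$

By induction and the Euclidean triangle inequality, the right side is at most $\sqrt{b_k}+(\varepsilon\sum_{j\in\mathrm{pa}(k)}\alpha_j)^{1/2}+\sqrt\varepsilon=\sqrt{b_k}+\sqrt{\alpha_k\varepsilon}$. $\square$

## 3 Lower Bounds on the Generalization Error

A link trained on fresh data sees the mistakes of its parents, and these make the correct classifier look bad. ERM may then prefer a classifier that errs on a *new* region of similar mass. Later links inherit both regions. To quantify this effect, we need some standard binomial estimates; bounds of type (i) go back to Okamoto [16].

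**Proposition 2.** *Let $B$ be a sum of independent indicators with mean $\Lambda$.*

*(i) For $\tau\ge0$, each of the events $\sqrt B\ge\sqrt\Lambda+\tau$ and $\sqrt B\le\sqrt\Lambda-\tau$ has probability at most $e^{-\tau^2}$.*

*(ii) If $B'$ is another such sum, possibly dependent on $B$, with mean at most $(1-\delta)\Lambda$ for some $\delta\in(0,1)$, then $\mathbb P(B'\ge B)\le2e^{-\delta^2\Lambda/16}$.*

*(iii) If $B\sim\mathrm{Bin}(m,p)$ with $p\le1/2$, and $1\le t\le\Lambda/4$, then $\mathbb P(\sqrt B\le\sqrt\Lambda-2\sqrt t)\ge e^{-66t}$.*

**Proof.** Chernoff's bound for either tail at $x$ has exponent $\Lambda-x+x\log(x/\Lambda)\ge(\sqrt x-\sqrt\Lambda)^2$, which gives (i). In (ii), the square roots of the means differ by at least $\delta\sqrt\Lambda/2$, and we apply (i) to both sums at the midpoint.

For (iii), let $b=\lfloor(\sqrt\Lambda-2\sqrt t)^2\rfloor$, so that $\Lambda-b\le4\sqrt{\Lambda t}$. The law $Q=\mathrm{Bin}(m,b/m)$ has median $b$ [17]. Its Kullback–Leibler divergence from the law of $B$ is at most $(\Lambda-b)^2/(\Lambda(1-p))\le32t$. Data processing gives $\frac12\log\frac1{\mathbb P(B\le b)}-\log2\le32t$. $\square$

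We can now show that both rates in Proposition 1 are exact for every graph, including the logarithm.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Fix a graph, a link $k$, and integers $d\ge1$ and $m\ge d(2n_k)^C$.*

*(i) There are classes of VC dimension at most $d$ such that, for every ERM rule, some realizable distribution gives, under the shared scheme,*
$$\mathbb E\mathcal L_k\ge c\,n_k\,d\log(m/d)/m.$$

*(ii) If also $m\ge n_k\alpha_kd\log(m/d)$, the same statement holds under the fresh scheme with*
$$\mathbb E\mathcal L_k\ge c\,\alpha_k\,d\log(m/d)/m.$$

**Proof.** Put $n=n_k$, $t=\frac1{100}\log(m/d)$ and $N=\lceil e^{70t}\rceil$. For $C$ large enough,

$$t\ge1,\qquad e^{-t}\le\frac1{4n},\qquad \frac{dtn}m(N+1)(9n)^2\le\frac12.\tag{2}$$

All labels will equal $-1$, and links outside $\mathrm{An}(k)$ get only the constant classifier $-1$. The space $\mathcal X$ consists of $d$ finite blocks and one extra point. That point carries the unassigned mass, and all classifiers predict $-1$ there. In each block, the links of $\mathrm{An}(k)$ own disjoint sets of points, called *cells*. A member of $\mathcal F_j$ is a free choice of one *option* per block, so ERM minimizes the error in each block separately.

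*Hidden cells.* Suppose link $j$ owns $N+1$ cells in a block. One of them, the *null cell*, is chosen uniformly and has mass zero, and the others have mass $t/m$. These choices are independent over links and blocks. We claim that a guess based on one sample of size $m$ finds the null cell with probability at most $e^{-t}$.

Indeed, let $U$ count the unsampled non-null cells of $j$ in this block. Given the sample and the other null cells, the null cell is uniform among the $U+1$ unsampled cells, since they all give the same likelihood. We have $\mathbb EU=N(1-t/m)^m\ge e^{68t}$, and $\mathrm{Var}\,U\le\mathbb EU$ by negative correlation. Chebyshev's inequality bounds the probability of a correct guess by

$$\mathbb E\frac1{1+U}\le\frac6{\mathbb EU}\le e^{-t}.\tag{3}$$

It suffices to prove the lower bounds on average over the null cells.

*(i) Shared sample.* Give every $j\in\mathrm{An}(k)$ such a family of $N+1$ cells in each block. The option attached to a cell predicts $+1$ if $x$ is that cell or some parent feature is $+1$. No two inputs in a block are shattered, so the VC dimension is at most $d$. The null cells realize the labels.

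By induction, every link has zero training error, so all its training features are $-1$. By (3), it selects a non-null cell in a given block with probability at least $1/2$. The function $h_k$ equals $+1$ on every cell selected by a link of $\mathrm{An}(k)$. Hence $\mathbb E\mathcal L_k\ge ndt/(2m)$.

*(ii) Fresh samples.* For $j\in\mathrm{An}(k)$, define recursively

$$r_j=\Big(\sum_{i\in\mathrm{pa}(j)}w_i^2\Big)^{1/2},\qquad w_j=\begin{cases}r_j+1&\text{if }r_j\le8n\quad(j\text{ is light}),\\ r_j-2&\text{otherwise}\quad(j\text{ is heavy}).\end{cases}$$

Then $1\le w_j\le\sqrt{\alpha_j}\le\sqrt{\alpha_k}$. Also $w_j\ge(1-\frac3{8n})(r_j+1)$, so induction along $\mathrm{An}(k)$ gives

$$w_k\ge\big(1-\tfrac3{8n}\big)^n\sqrt{\alpha_k}\ge\tfrac58\sqrt{\alpha_k}.\tag{4}$$

In each block, a link without parents owns $N+1$ cells, one of them null, as above. Any other light link owns $N$ cells, and a heavy link owns one. Each non-null cell of $j$ has mass $tw_j^2/m$. By (2) and the extra hypothesis, the total mass of the cells is at most $\frac12+\frac1{100}$.

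The option attached to a cell now predicts $+1$ if and only if $x$ is that cell and all parent features are $-1$. A link with parents has one more option, the *relay*, which predicts $+1$ if and only if some parent feature is $+1$. The positive sets of the options in a block are disjoint, so the VC dimension is at most $d$. Null cells and relays realize the labels.

Fix a block, and say that a link *strays* if it selects a non-null cell there. By (3), a link without parents strays with probability at least $1-e^{-t}$.

Now let $j$ have parents, and condition on the null cells and on a history in which all earlier links of $\mathrm{An}(k)$ strayed. Within the block, each of these links predicts $+1$ exactly on its selected cell. The number $B_0$ of training errors of the relay is therefore binomial with mean $tr_j^2$, where $r_j\ge1$. By Proposition 2(i), with probability at least $1-e^{-t}$,

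$$\sqrt{B_0}>(r_j-1)\sqrt t .$$

A cell option errs exactly on its cell. We check that, with probability at least $1-e^{-t}$, some cell of $j$ has a sample count $B$ with $\sqrt B\le(r_j-1)\sqrt t$.

- If $j$ is heavy, its cell has mean count $t(r_j-2)^2$, and Proposition 2(i) applies.
- If $j$ is light, each cell has mean count $t(r_j+1)^2\ge4t$ and qualifies with probability at least $e^{-66t}$, by Proposition 2(iii). Multinomial counts are negatively associated [18], so no cell qualifies with probability at most $\exp(-Ne^{-66t})\le e^{-t}$.

Thus, with probability at least $1-2e^{-t}$, a cell strictly beats the relay and $j$ strays. By (2), all $n$ links stray with probability at least $1/2$. Summing over the blocks gives $\mathbb E\mathcal L_k\ge dtw_k^2/(2m)$, and (4) concludes. $\square$

These classes were built for the purpose. We now turn to the full chain over $\mathcal X=\mathbb R$, where $\mathcal F_k$ consists of all affine threshold functions of the augmented input.

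Let $x_i=1/i$. A *staircase* is specified by a first link $j$, a length $\ell\le K-j+1$, a sign $s$ and masses $p_1,\dots,p_\ell$. Both $x_i$ and $-x_i$ have mass $p_i$, and the origin has the remaining mass. Label $j+i-1$ equals $+1$ exactly at $sx_i$, for $i\in[\ell]$. All other labels are identically $-1$. This is a one-hot encoding of ordered classes. It is realizable, because for $k=j+i-1$,

$$Y^{(k)}=+1\iff sX-\sum_{q<k}\big(1+Y^{(q)}\big)>\frac1{i+1}.$$

Call an augmented input *blank* if all its extra features are $-1$.

**Proposition 3.** *Consider a training set for link $j+i-1$ in which all examples at $sx_i$ are blank. Suppose they are fewer than the blank examples at $0$, and fewer than the blank examples in $\{sx_1,\dots,sx_{i-1}\}$. Then every empirical minimizer predicts $-1$ on the whole training set.*

**Proof.** Let $B$ count the examples at $sx_i$. The constant $-1$ makes $B$ errors. A classifier that is positive at the blank input $sx_i$ is positive on all blank inputs on one side of it, and so makes more than $B$ errors. Any other classifier makes $B$ errors at $sx_i$, plus one for each example on which it predicts $+1$. $\square$

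So one missed rare class makes the next link abandon its own class, and together they block a larger one.

**Theorem 3.** *Consider the full chain of $K$ halfspace classifiers over $\mathbb R$, with any ERM rule. In each case below there is a realizable distribution for which*

$$\mathbb P\Big(\max_k\mathcal L_k\ge c\min\{1,\Delta\}\Big)\ge c .$$

*(a) Fresh samples of size $m$, with $\Delta=2^K/m$ and an absolute constant $c>0$.*

*(b) Fresh samples of arbitrary sizes $m_1,\dots,m_K$, with $\Delta=\beta^K/m_1$ for any $\beta\in(1,2)$, and $c=c(\beta)>0$.*

*(c) Out-of-fold training with $V\ge3$ folds, with $\Delta=2^K/m$ and $c=c(V)>0$.*

**Proof.** Put $g_i=\lfloor\sqrt i\rfloor$ and

$$u_i=2^i\prod_{r=2}^i(1-2^{-g_r})(1-r^{-2}).$$

The infinite product converges to some $v>0$, and $u_i/2^i$ decreases. Hence

$$v2^i\le u_i\le2^i,\qquad u_i\le(1-i^{-2})\sum_{r=i-g_i}^{i-1}u_r\quad(i\ge2).\tag{5}$$

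Call $\{i-g_i,\dots,i-1\}$ the *window* of $i$. Its left end is nondecreasing in $i$.

In cases (a) and (c), set $\theta=1$, $j=1$ and $m_j=m$. In case (b), set $\theta=1/\beta$ and let $j$ minimize $m_k\theta^{-k}$ over $k$, so that $m_k\ge\theta^{k-j}m_j$ for all $k$. Set $W=1$ in (a) and (b), and $W=4V$ in (c). Let $A$ be a large constant depending only on $\theta$ and $W$. Let $\ell\le K-j+1$ be the largest integer with $WA2^\ell/m_j\le1/16$.

If $\ell<2$, then $j=K$ or $m_j<64WA$. Either way, an error of order $1/m_j$ suffices. Take a staircase of length one with $p_1=1/(8m_j)$. With probability at least $3/4$, the sample of link $j$ misses $\pm x_1$. Then $h_j$ does not depend on $s$, and errs at $x_1$ for one of the two signs. This settles that case.

Assume now $\ell\ge2$. We use masses with $Au_i/m_j\le p_i\le WA2^i/m_j$, so that $p_i\le1/16$ and the origin has mass at least $3/4$. We will show that, for some sign $s$ and with probability bounded below,

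$$h_{j+\ell-1}(sx_\ell)=-1.\tag{6}$$

This gives an error of at least $Av2^\ell/m_j$. If $\ell<K-j+1$, that exceeds $v/(32W)$. If $\ell=K-j+1$, it is at least $Av2^K(2\theta)^{1-j}/m_1\ge Av\Delta$. It therefore remains to prove (6).

*Fresh samples.* Take $p_i=Au_i/m_j$. The law of $X$ does not depend on $s$, so we use the same inputs and private randomness for both signs.

A link $k<j$, which exists only in case (b), has only negative labels. If its sample contains the whole support, it predicts $-1$ on the support. This fails for some $k<j$ with probability at most

$$3\sum_{q\ge1}\sum_{r\ge1}\exp(-Av2^r\theta^{-q}),$$

which is at most $1/2$ for large $A$.

The sample of link $j$ misses $\pm x_1$ with probability $(1-4A/m_j)^{m_j}\ge e^{-8A}$. Given this, it contains all other support points with probability at least $1/2$, for large $A$. Its training set is then the same for both signs, and $\hat f_j$ is negative on it. Being negative at $0$, it cannot be positive at both blank inputs $\pm x_1$. So for some fixed $s$, with probability at least $e^{-8A}/8$, the points $0,sx_1,\dots,sx_\ell$ are all blank after link $j$.

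For $2\le i\le\ell$, let $E_i$ be the event that, in the sample of link $j+i-1$:

- every $sx_r$ with $i-g_i\le r\le\ell$ appears;
- the count at $sx_i$ is smaller than the count at $0$, and smaller than the total count at the points $sx_r$ with $r$ in the window of $i$.

This sample has size at least $\theta^im_j$. By (5) and Proposition 2(ii) with $\delta=i^{-2}$,

$$\mathbb P(E_i^c)\le\sum_{q\ge0}\exp\big(-Av(2\theta)^i2^{q-\sqrt i}\big)+4\exp\Big(-\frac{Av(2\theta)^i}{16\,i^4}\Big).\tag{7}$$

Since $2\theta>1$, the sum of these bounds over all $i\ge2$ converges, and it tends to $0$ as $A\to\infty$. Choose $A$ so that it is at most $1/2$.

On $\bigcap_iE_i$, Proposition 3 shows by induction that $0$ and all $sx_r$ with $r\ge i-g_i$ are still blank after link $j+i-1$. These events are independent of the first $j$ links. Hence (6) holds with probability at least $e^{-8A}/16$.

*Out-of-fold training.* Take $p_1=8VA/m$, $p_2=2Au_2/m=3A/m$, and $p_i=Au_i/m$ for $i\ge3$. Let $T$ be the event that $\pm x_1$ do not occur outside the first fold. Then $\mathbb P(T)\ge e^{-32VA}$. Given $T$, the examples remain independent, and outside the first fold all remaining masses are multiplied by a common factor in $[1,2]$.

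Each link is fitted on $V+1$ index sets $I$: the whole sample and the complement of each fold. Given $T$, the count in $I$ of any point other than $\pm x_1$ has mean $\mu_I$ times its mass, where $2m/3\le\mu_I\le2m$. Since $V\ge3$, each $I$ contains a fold other than the first. So the count of $sx_2$ in $I$ outside the first fold has mean at least $\mu_Ip_2/2=\mu_IAu_2/m$.

Let $G$ be the event that the following hold for both signs and every $I$:

1. $I$ contains $0$, every $sx_r$ with $3\le r\le\ell$, and an example at $sx_2$ outside the first fold.
2. If $I$ contains the first fold, the count at $sx_2$ is smaller than each of the counts at $sx_1$ and at $0$.
3. For $3\le i\le\ell$, the two comparisons in $E_i$ hold in $I$, with $sx_2$ counted only outside the first fold.

In condition 2, the mean count is at most $6A$ at $sx_2$ and equals $8A$ at $sx_1$. Thus Proposition 2(ii) applies to every comparison with $\delta=i^{-2}$, as in (7) with $\theta=1$ and $2A/3$ in place of $A$. A union bound over the $2(V+1)$ pairs $(s,I)$ gives $\mathbb P(G\mid T)\ge1/2$ for large $A$.

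On $T\cap G$, the copy of link 1 trained without the first fold sees the same all-negative training set for both signs. As before, it is negative at one of $\pm x_1$. Fix $s$ such that, with probability at least $\mathbb P(T)/4$, the event $T\cap G$ holds and this copy is negative at $sx_1$. On that event the chain evolves as follows.

- All copies of link 1 have zero training error, so they are negative at $0,sx_2,\dots,sx_\ell$. Hence all examples at $0,sx_1,\dots,sx_\ell$ remain blank.
- By Proposition 3, the copies of link 2 that see the first fold are negative at the blank inputs $0,sx_2,\dots,sx_\ell$. The remaining copy has zero training error, since the classifier $sx>1/3$ does. It is therefore negative at the blank inputs $0,sx_3,\dots,sx_\ell$. The examples at these points remain blank, and so do those at $sx_2$ outside the first fold.
- For $i\ge3$, Proposition 3 shows by induction that all $V+1$ copies of link $i$ are negative at the blank inputs $0$ and $sx_r$ with $r\ge i-g_i$.

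In particular $\hat f_1,\dots,\hat f_\ell$ are all negative at the blank input $sx_\ell$, which gives (6). $\square$

**Comments.** The halfspace classes have VC dimension at most $K+1$. By Proposition 1, the shared scheme has $\mathbb E\mathcal L_k=O(K^2\log m/m)$ for every link, rule and realizable distribution. The separation is thus between polynomial and exponential sample sizes. The same proposition gives $O(K2^K\log m/m)$ for fresh samples, so the base $2$ in Theorem 3(a) is exact.

The loss comes from combining new data with *predicted* features. In the realizable case, training on the true parent labels, as in [2], gives $\mathbb E\mathcal L_k\le n_k\varepsilon$ even with fresh samples, by (1) and a union bound over $\mathrm{An}(k)$. The shared scheme obtains the same rate because its links fit the sample perfectly, which hides their mistakes from later links.

This protection does not extend to corrupted labels. Take the staircase of case (a), with $\ell\ge2$ and a shared sample, and flip the positive values of the first label. Their expected number is the constant $2A$. Link 1 is then negative on the whole sample. The union bound over the events $E_i$ did not need independent samples, so (6) holds with probability at least $1/2$.

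## 4 Conclusion and perspectives

The interdependence studied in [1] can be what makes a classifier chain learnable from polynomially many examples. On noiseless data, removing it replaces the number of ancestors $n_k$ by the coefficient $\alpha_k$, on every graph. Linear growth of the worst-case error becomes quadratic for Markov chains and exponential for full chains.

Our lower bounds concern exact ERM in the worst case, and their constants are not optimized. The out-of-fold constant depends on $V$, so the leave-one-out scheme remains open. It is also open whether some other learner, which sees only its own fresh training set and must return a member of $\mathcal F_k$, can always avoid the exponential loss.

## References

[1] S. Moura, M.-R. Amini, S. Louhichi, M. Clausel. Rademacher generalization bounds for classifier chains. arXiv:1807.10166, 2018.

[2] J. Read, B. Pfahringer, G. Holmes, E. Frank. Classifier chains for multi-label classification. *Machine Learning* 85, 2011.

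[3] J. Read, B. Pfahringer, G. Holmes, E. Frank. Classifier chains: a review and perspectives. *JAIR* 70, 2021.

[4] R. Senge, J. J. del Coz, E. Hüllermeier. Rectifying classifier chains for multi-label classification. LWA, 2013; arXiv:1906.02915.

[5] D. Wolpert. Stacked generalization. *Neural Networks* 5, 1992.

[6] W. Cohen, V. Carvalho. Stacked sequential learning. IJCAI, 2005.

[7] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[8] F. Huszár. How (not) to train your generative model: scheduled sampling, likelihood, adversary? arXiv:1511.05101, 2015.

[9] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. COLT, 2025.

[10] H. Cui, Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

[11] Y. Dandi et al. The benefits of reusing batches for gradient descent in two-layer networks. ICML, 2024.

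[12] E. Baum, D. Haussler. What size net gives valid generalization? *Neural Computation* 1, 1989.

[13] N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT, 2025.

[14] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[15] M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics* 47, 1993.

[16] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10, 1958.

[17] R. Kaas, J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 1980.

[18] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Annals of Statistics* 11, 1983.
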